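# THE APPROXIMABILITY OF KNAPSACK INTERDICTION WITH Γ-ROBUST WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knapsack interdiction has a polynomial-time approximation scheme (PTAS) for any fixed number of leader budgets. We ask whether this remains true if the follower hedges against Γ deviations of the item weights, which turns one follower into linearly many. We settle the question for a binary follower with certain profits and a single knapsack constraint. With one budget there is a PTAS, with Γ and the deviations being part of the input. With any fixed number $m\ge2$ of budgets, the ratio $2+\varepsilon$ is achievable in polynomial time, and every ratio below $2$ is NP-hard even for $\Gamma=1$ and unit profits. No budget or capacity is violated. The main tool is a dynamic program over the followers whose states are quantile sketches of logarithmic bit size.

## 1. INTRODUCTION

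In an interdiction problem, a leader spends limited resources on removing items before a follower optimizes over the rest. The standard benchmark is knapsack interdiction (DeNegre 2011). Beck, Ljubić, and Schmidt (2023) introduced variants in which the follower treats uncertain data in the Γ-robust way of Bertsimas and Sim (2003). We study the variant with uncertain weights,

$$\mathrm{OPT}=\min_{X\subseteq[n]}\ \Phi([n]\setminus X)\quad\text{s.t.}\quad v^k(X)\le B_k,\quad k\in[m],\tag{1}$$

where

$$\Phi(S)=\max\{d(T):T\subseteq S,\ \omega(T)\le C\},\qquad \omega(T)=w(T)+\max_{U\subseteq T,\,|U|\le\Gamma}\Delta(U).$$

Here $d(T)=\sum_{i\in T}d_i$, and likewise for other vectors. All data are non-negative integers in binary encoding, and the profits $d_i$ are positive. We call $X$ *affordable* if it satisfies all $m$ budgets, and we call $T$ a *packing* if $\omega(T)\le C$. A $\rho$-approximation returns an affordable $X$ with $\Phi([n]\setminus X)\le\rho\,\mathrm{OPT}$. As usual, it need not compute the follower's optimal reply.

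**Assumption 1.** *We have $\Gamma\ge1$, every single item is a packing, and $[n]$ is not affordable.*

This loses no generality. The case $\Gamma=0$ is the case $\Delta=0$, unusable items can be deleted, and $\mathrm{OPT}=0$ if $[n]$ is affordable. In particular, $\mathrm{OPT}\ge1$.

For $\theta\ge0$, let $w_i^\theta=\max\{w_i,\,w_i+\Delta_i-\theta\}$. Following Bertsimas and Sim (2003), we use that

$$\omega(T)\le\Gamma\theta+w^\theta(T)\quad\text{for all }\theta\ge0.\tag{2}$$

Equality holds if $\theta$ is the $(\Gamma+1)$st largest deviation in $T$, or if $\theta=0$ and $|T|\le\Gamma$. Let $\theta_1<\dots<\theta_L$ be the distinct numbers among $0,\Delta_1,\dots,\Delta_n$. Then $\Phi(S)$ is the maximum of $L\le n+1$ ordinary knapsack values. This is the multi-follower formulation of Beck, Ljubić, and Schmidt (2023), who use it for branch-and-cut. We ask what these additional followers cost in terms of approximability.

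The nominal problem is well understood. It is $\Sigma_2^p$-complete and strongly NP-hard, so it has no FPTAS unless P = NP (Caprara et al. 2014). Chen, Wu, and Zhang (2022) give a PTAS for every fixed $m$, and Weninger (2026) gives a much faster $(2+\varepsilon)$-approximation for $m=1$. The subsequent work on Γ-robust interdiction (Beck, Ljubić, and Schmidt 2024; Beck 2026) develops exact and heuristic methods for uncertain profits. We know of no earlier worst-case guarantee for Problem (1).

The nominal PTAS guesses a constant number of items that describe the follower's behavior. Doing so for $L$ followers takes exponential time. The next example shows that the followers can indeed behave very differently.

**Example 1.** For $\Gamma=1$, a non-empty set $T$ is a packing if and only if $w(T)\le\min_{i\in T}(C-\Delta_i)$. This is the constraint for fragile objects; see Bougeret et al. (2022). Given intervals $[l_i,r_i]$ with endpoints in $[2n]$, let $C=n(n+1)^{2n}$, $w_i=(n+1)^{l_i}$, and $\Delta_i=C-n(n+1)^{r_i}$. Then $T$ is a packing if and only if $\max_{T}l_i\le\min_{T}r_i$. Hence Problem (1) contains weighted clique interdiction in arbitrary interval graphs.

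We determine the best polynomial-time ratio for every fixed $m$, assuming P ≠ NP.

- For $m=1$, Problem (1) has a PTAS (Theorem 2).
- For fixed $m\ge2$, no ratio below $2$ is possible (Theorem 3), and $2+\varepsilon$ is achievable (Theorem 4).

Thus robustness does not affect the achievable ratio under one budget, and it doubles that ratio under several. These are complexity results. The degrees of our polynomials grow quickly with $1/\varepsilon$, and we report no computations.

Several ingredients have precedents. We split items by profit and group the large-item choices by profit level as Chen, Wu, and Zhang (2022) do. Recursing at midpoints with approximate load profiles comes from the quasi-polynomial schemes for unsplittable flow (Bansal et al. 2006; Höhn, Mestre, and Wiese 2014). Lemma 1 is a planar shallow cutting in the spirit of Matoušek (1992). Lemma 2 uses the q-digest of Shrivastava et al. (2004) in the eager form of Gupta, Singhal, and Wu (2024), who note that its shape needs only a constant number of bits per node. Our contribution is to use such sketches as states of a recursion that never exceeds a budget, and to show that a Γ-robust follower fits this recursion for every Γ.

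Section 2 develops the recursion for general followers, and Section 3 applies it to Problem (1). Section 4 treats several budgets, and Section 5 lists open questions. Lemmas 1–5 are proved in Appendix A.

## 2. A GENERIC DYNAMIC PROGRAMMING FRAMEWORK

In this section, the items have profits $p_i\in(0,1]$ that are multiples of $1/N$. There are $L\le n+1$ followers. Follower $\ell$ has its own capacity and its own non-negative, possibly infinite, item weights. A set *fits* $\ell$ if it respects this capacity.

The items are partitioned into at most $\kappa$ classes. Item $i$ has a position $(a_i,b_i)\in[n]^2$, and no two items of a class share a coordinate. A *corner* is a point $q=(a,b)\in\{0,\dots,n\}^2$, and corners are compared componentwise. For a given class, the *quadrant* $Q(q)$ consists of the items of that class with $a_i\le a$ and $b_i\le b$. We suppress the class index throughout.

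**Definition 1.** *A window system for a set $S$ assigns corners $\bar q_\ell=(\bar a_\ell,\bar b_\ell)$, $\ell\in[L]$, to each class such that $\bar a_\ell$ is non-decreasing in $\ell$, $\bar b_\ell$ is non-increasing in $\ell$, and $p(S\cap Q(\bar q_\ell))\le4$. A set $T\subseteq[n]$ is $\eta$-covered at $\ell$ if, in every class,*

$$p(T\cap Q(q))\le p(S\cap Q(q))+\eta\quad\text{for all }q\le\bar q_\ell.$$

*The set $S$ is $(\eta,\tau)$-certified if it has a window system such that, for every $\ell$, each set $T$ that fits $\ell$ and is $\eta$-covered at $\ell$ satisfies $p(T)\le\tau$.*

Note that $T$ need not be a subset of $S$.

**Theorem 1.** *Fix $m$, $\kappa$, and $\eta>0$. There is an algorithm that, given $\tau$, either fails or returns an affordable $X$ such that every $T\subseteq[n]\setminus X$ that fits some follower has $p(T)\le\tau$. It does not fail if the complement of some affordable set is $(\eta,\tau)$-certified. Its running time is polynomial in the input size, $N$, and $B_2,\dots,B_m$.*

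### 2.1. Charts and Digests

Fix $\delta\le\min\{1/4,\eta/14\}$ with $1/\delta\in\mathbb N$, and set

$$h=\lceil\log_2(n+2)\rceil,\qquad u=\delta/h,\qquad\nu=(4/\delta+3)^2.$$

A *chart* $(\bar q,c)$ is given by a corner $\bar q$, a set $\Lambda\ni\bar q$ of at most $\nu$ corners $e\le\bar q$, called *generators*, and values $c_e\in\{\delta,2\delta,\dots,5\}$. It defines

$$c(q)=\min\{c_e:e\in\Lambda,\ q\le e\}\quad\text{for }q\le\bar q.$$

There are polynomially many charts. Every $q\le\bar q$ lies below a generator $e$ with $c(e)=c(q)$.

**Lemma 1.** *Fix a class and a set $S$, and let $\mu(q)=p(S\cap Q(q))$. On the corners with $\mu(q)\le4$, there is a function $c^*$ with $\mu\le c^*\le\mu+2\delta$ and with $c^*(q)=\delta$ whenever $\mu(q)=0$. Moreover, if $\mu(\bar q)\le4$, then the restriction of $c^*$ to $\{q:q\le\bar q\}$ is a chart.*

The recursion will add up $h$ profiles, so it also needs a summary with accuracy of order $u$. Consider the binary tree of dyadic subintervals of $[2^h]$, and attach an infinite path of copies of $\{a\}$ below each leaf $\{a\}$. A *digest* is a finite set $D$ of nodes that is closed under taking parents. It defines the function

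$$f_D(a)=u\cdot|\{I\in D:\min I\le a\}|.$$

We call $D$ *short* if it has at most $5/u$ nodes.

**Lemma 2.**

1. *There are $n^{O(1/\delta)}$ short digests.*
2. *Deleting all nodes with $\min I>a_0$ from $D$ gives a digest with $f_D(a_0)/u$ nodes and leaves $f_D(a)$ unchanged for $a\le a_0$.*
3. *For an item set $Z$, let $\varphi_Z(a)=p(\{i\in Z:a_i\le a\})$. Every digest $D$ can be extended to a digest $D\oplus Z$ such that $f_{D\oplus Z}-f_D\ge\varphi_Z$. If $D=\emptyset\oplus Z_1\oplus\dots\oplus Z_k$ with $k\le h$, then $f_D\le\varphi_{Z_1}+\dots+\varphi_{Z_k}+2\delta$.*

The same holds for the coordinates $b_i$.

Interdiction costs are never rounded in this section. A family $\mathcal F$ *represents* a family $\mathcal G$ if every affordable $X\in\mathcal G$ has some $X'\in\mathcal F$ with $v^k(X')\le v^k(X)$ for all $k$. To *thin* a family, we discard its unaffordable members and keep, for each value of $(v^2,\dots,v^m)$, one member with the least $v^1$. The result represents the family and has at most $\prod_{k\ge2}(B_k+1)$ members.

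**Lemma 3.** *Let an item set $G$ be given with two chains of subsets and at most $\nu$ further subsets, one of all these being $G$ itself. Let each of these subsets $A$ have a capacity $z_A\in[0,6]$. Within the time bound of Theorem 1, one can compute a family of sets $X\subseteq G$ such that*

1. *every member satisfies $p(A\setminus X)\le(1+\delta)z_A+2u$ for all $A$, and*
2. *the family represents all $X\subseteq G$ that satisfy $p(A\setminus X)\le z_A$ for all $A$.*

### 2.2. The Recursion

We add two dummy indices $0$ and $L+1$. In every class, their charts have the corners $\bar q_0=(0,n)$ and $\bar q_{L+1}=(n,0)$ and the constant value $\delta$. Both quadrants are empty.

The recursion tree has the root $(0,L+1)$. A node $(l,r)$ with $r>l+1$ has the midpoint $t=\lfloor(l+r)/2\rfloor$ and the children $(l,t)$ and $(t,r)$. Every follower is the midpoint of exactly one node, and every path from the root contains at most $h$ inner nodes.

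A *state* at $(l,r)$ specifies, for each class, charts $(\bar q_l,c_l)$ and $(\bar q_r,c_r)$ and the functions $f,g$ of two short digests. The root state consists of the dummy charts and $f=g=0$.

A *choice* for a state specifies, for each class, a chart $(\bar q_t,c_t)$ and the functions $f',g'$ of two short digests. The left child then receives the charts of $l$ and $t$ and the pair $(f',g)$. The right child receives the charts of $t$ and $r$ and the pair $(f,g')$.

In each class, the choice defines the *group*

$$G_t=\{i:\bar a_l<a_i\le\bar a_t,\ \bar b_r<b_i\le\bar b_t\}$$

and the following constraints on the set $Z_t\subseteq G_t$ of its surviving items:

$$p(\{i\in Z_t:a_i\le a\})\le f'(a)-f(a)\qquad\text{for }a\le\bar a_t,\tag{3a}$$

$$p(\{i\in Z_t:b_i\le b\})\le g'(b)-g(b)\qquad\text{for }b\le\bar b_t,\tag{3b}$$

$$p(Z_t\cap Q(q))\le c_t(q)+4\delta-f(a)-g(b).\tag{3c}$$

Constraint (3c) is imposed for every generator $q=(a,b)$ of $c_t$ with $a>\bar a_l$ and $b>\bar b_r$. The choice is *admissible* if the following conditions hold.

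- **(A1)** In each class, $\bar a_l\le\bar a_t\le\bar a_r$ and $\bar b_l\ge\bar b_t\ge\bar b_r$. Moreover, $c_t$ agrees with $c_l$ and with $c_r$ wherever both functions are defined.
- **(A2)** We have $p(T)\le\tau$ for every $T\subseteq[n]$ that fits $t$ and satisfies $p(T\cap Q(q))\le c_t(q)+12\delta$ in all classes and for all $q\le\bar q_t$.
- **(A3)** All right-hand sides in (3) are non-negative.

In (A2), it suffices to impose the inequalities at the at most $\kappa\nu$ generators. We can therefore test (A2) in polynomial time by the usual knapsack recursion, storing the least weight for each vector formed by $p(T)$ and these $\kappa\nu$ partial profits.

**Algorithm 1** (Computing the family of a state at $(l,r)$).

1. If $r=l+1$, return $\{\emptyset\}$.
2. For every admissible choice, apply Lemma 3 to the constraints (3) of each class, and look up the families of the two child states. Form all unions consisting of one member of each of these at most $\kappa+2$ families.
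3. Thin the collection of all these unions and return it.

We process the states bottom-up. We output a member of the root family and fail if that family is empty.

*Proof of Theorem 1.* There are polynomially many states and choices, which gives the running time.

*A decomposition of quadrants.* Fix admissible choices at all inner nodes, and fix a class. The *cell* of $(l,r)$ is the rectangle $(\bar a_l,\bar a_r]\times(\bar b_r,\bar b_l]$. The root cell contains all positions. The corner $\bar q_t$ cuts the cell into four rectangles. The lower left one defines $G_t$, the upper left one is the cell of the left child, and the lower right one is the cell of the right child. Hence the groups are pairwise disjoint.

Let $q=(a,b)$ lie in the rectangle of $G_t$. Walking from the root to $(l,r)$ shows that $Q(q)$ is the disjoint union of

- the set $G_t\cap Q(q)$,
- the sets $\{i\in G_s:a_i\le a\}$ for the midpoints $s$ of the ancestors at which the walk turns left, where $a\le\bar a_s$, and
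- the sets $\{i\in G_s:b_i\le b\}$ for the midpoints $s$ of the ancestors at which it turns right, where $b\le\bar b_s$.

We refer to this as the *decomposition* of $Q(q)$.

*The output is correct.* An output $X$ is affordable and stems from one admissible choice at each inner node. Let $S=[n]\setminus X$. We show by induction from the root that, in every class,

$$p(S\cap Q(q))\le c_t(q)+12\delta\quad\text{for all }q\le\bar q_t.\tag{4}$$

This is trivial for the dummy indices. Let $t$ be the midpoint of $(l,r)$. We may assume that $q=(a,b)$ is a generator. If $a\le\bar a_l$, then $q\le\bar q_l$, and (4) follows from (A1) and the claim for $l$. The case $b\le\bar b_r$ is symmetric.

Otherwise, the decomposition applies. Each of its at most $h$ parts is bounded by one constraint of type (3), relaxed as in Lemma 3. The right-hand sides of type (3a) telescope to $f(a)$, and those of type (3b) telescope to $g(b)$. Together with (3c), they sum to $c_t(q)+4\delta$. Thus,

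$$p(S\cap Q(q))\le(1+\delta)(c_t(q)+4\delta)+2uh\le c_t(q)+12\delta.$$

By (4) and (A2), every $T\subseteq S$ that fits $t$ has $p(T)\le\tau$.

*The algorithm does not fail.* Let $X^*$ be affordable, and let its complement $S^*$ be certified with windows $\bar q_\ell$. In each class, let $c_\ell$ be the restriction of the function $c^*$ from Lemma 1 to the corners below $\bar q_\ell$. These charts and the dummy charts satisfy (A1). They also satisfy (A2), because $c^*+12\delta\le\mu+\eta$.

Put $Z_t=S^*\cap G_t$. At the node $(l,r)$, take the digest obtained from $\emptyset$ by adding, with $\oplus$ and in top-down order, the sets $Z_s$ of the ancestors at which the walk turns left. Truncate it at $\bar a_r$ as in Lemma 2(2), and let $f$ be its function. Define $g$ in the same way from the right turns and the second coordinates, truncating at $\bar b_l$. These definitions are consistent with the way functions are passed to the children.

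Every left turn has $s\ge r$ and hence $\bar b_s\le\bar b_r$. The items of $Z_s$ with $a_i\le\bar a_r$ therefore lie in $S^*\cap Q(\bar q_r)$. Lemma 2(3) gives $f(\bar a_r)\le4+2\delta$, so the truncated digest is short. The same holds for $g$.

Lemma 2(3) also gives (3a) and (3b). Together with the decomposition, it yields

$$p(Z_t\cap Q(q))+f(a)+g(b)\le\mu(q)+4\delta\le c_t(q)+4\delta,$$

which is (3c). In particular, (A3) holds.

By Lemma 3(2) and induction from the leaves, the family of each of these states contains a set that costs, in every budget, no more than the part of $X^*$ in the groups of that subtree. Hence the root family is non-empty. $\square$

## 3. AN APPROXIMATION SCHEME FOR Γ-ROBUST FOLLOWERS

**Theorem 2.** *For fixed $m$ and $\varepsilon>0$, Problem (1) has a $(1+\varepsilon)$-approximation whose running time is polynomial in the input size and in $B_2,\dots,B_m$. In particular, it has a PTAS for $m=1$.*

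We need two elementary lemmas. The first shows that the changing weight order of the followers is described by quadrants.

**Lemma 4.** *Let $E$ be a set of items. Let $a_i$ and $b_i$ be the ranks of $w_i+\Delta_i$ and $w_i$ in $E$, and let the $\ell$-order sort $E$ by $w_i^{\theta_\ell}$, with all ties broken by index. Given a set $S$ and $k\ge1$, let $W_\ell$ be the shortest prefix of the $\ell$-order that contains $k$ items of $S$, or $W_\ell=E$ if there is none.*

*Then $W_\ell=Q(\bar a_\ell,\bar b_\ell)$ for corners with $\bar a_\ell$ non-decreasing and $\bar b_\ell$ non-increasing in $\ell$. Every prefix of $W_\ell$ in the $\ell$-order equals $Q(q)$ for some $q\le(\bar a_\ell,\bar b_\ell)$.*

**Lemma 5.** *Let $\hat w\ge0$, and let $E$ be sorted by non-decreasing $\hat w_i/p_i$. Suppose that $p(T\cap P)\le p(S\cap P)+\sigma$ for every prefix $P$ of $E$, where $\sigma\ge0$. Then there is $z\in[0,1]^{S\cap E}$ with*

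$$p(T\cap E)-\sigma\le p^\top z\le p(T\cap E),\qquad\hat w^\top z\le\hat w(T\cap E).$$

### 3.1. Classes and Windows

Let $\varepsilon\le1/9$ with $1/\varepsilon\in\mathbb N$. Let $X^*$ be optimal, let $S^*$ be its complement, and let $V\ge\mathrm{OPT}$ be a guess.

All items with $d_i>V$ belong to $X^*$. We interdict them and reduce the budgets accordingly. For the other items, we round $d_i/V$ down to a power of $1+\varepsilon$ and then down to a multiple $p_i$ of $\varepsilon/n$. Every set $T$ of these items satisfies

$$p(T)\le d(T)/V\le(1+\varepsilon)(p(T)+\varepsilon).\tag{5}$$

Items with $p_i=0$ are set aside and never interdicted. From now on, $[n]$, $S^*$, and the $\theta_\ell$ refer to the remaining items. Every packing $T\subseteq S^*$ has $p(T)\le1$. We call item $i$

- *large* if $p_i>\varepsilon$,
- *medium* if $6/(\varepsilon\Gamma)<p_i\le\varepsilon$,
- *small* if $\varepsilon/\Gamma<p_i\le\min\{\varepsilon,6/(\varepsilon\Gamma)\}$, and
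- *tiny* if $p_i\le\varepsilon/\Gamma$.

Follower $\ell$ has the capacity $C-\Gamma\theta_\ell$ and the weights $w^{\theta_\ell}$, except that tiny items with $\Delta_i>\theta_\ell$ get infinite weight. We now define the classes and a window system for $S^*$. The windows are used only in the analysis.

*Large and small items.* Items of equal profit form a class. Each of the two profit ranges spans a factor of at most $6/\varepsilon^2$, and each $p_i$ is within a factor $2$ of the power of $1+\varepsilon$ from which it arose. So the number of these classes is bounded in terms of $\varepsilon$. For a class with profit $\pi$, positions and windows are given by Lemma 4 with $S=S^*$ and $k=\lceil3/\pi\rceil$.

*Tiny items.* They form one class, in which $a_i$ and $b_i$ are the ranks of $\Delta_i$ and $w_i/p_i$. Let $\bar a_\ell$ be the number of tiny items with $\Delta_i\le\theta_\ell$. Let $\bar b_\ell$ be the least $b$ with $p(S^*\cap Q(\bar a_\ell,b))\ge3$, or $n$ if there is none.

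*Medium items.* Their set $M$ may contain about $\log\Gamma$ profit scales, so we cannot form classes by profit. For $j=0,\dots,3/\varepsilon$, let

$$\mathcal A_j=\{A\subseteq S^*:\text{all items of }A\text{ are large and }j\varepsilon\le p(A)\le3\}.$$

Let $\vartheta_j$ be the largest $\theta\ge0$ such that $\Gamma\theta+w^\theta(A)\le C$ for some $A\in\mathcal A_j$, or $\vartheta_j=0$ if there is none. Sort $M$ by $w_i^{\vartheta_j}/p_i$, breaking ties by index. For $r\in[3/\varepsilon]$, let $P_{j,r}$ be the shortest prefix with $p(S^*\cap P_{j,r})\ge r\varepsilon$, or $M$ if there is none. Then

$$p(S^*\cap P_{j,r})\le(r+1)\varepsilon.\tag{6}$$

Two medium items are in the same class if they lie in the same sets $P_{j,r}$. We put $a_i=b_i=i$. A class has the constant window $(n,n)$ if it lies in some $P_{j,r}$, and the constant window $(0,0)$ otherwise. Each $\vartheta_j$ is determined by fewer than $3/\varepsilon$ items. Hence this partition of $M$ is one of polynomially many candidates, which we can enumerate.

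In all cases, the windows satisfy the requirements of Definition 1. The number of classes is at most a constant $\kappa\ge2$ that depends only on $\varepsilon$. We set $\eta=\varepsilon/\kappa$.

### 3.2. The Optimal Solution Is Certified

**Proposition 1.** *The set $S^*$ is $(\eta,1+9\varepsilon)$-certified.*

*Proof.* Suppose that $T$ fits $\ell$, is $\eta$-covered at $\ell$, and has $p(T)>1+9\varepsilon$. Deleting items preserves the first two properties, so we may assume $p(T)\le3$. Write $\theta=\theta_\ell$.

Consider a large or small class in the $\ell$-order, or the tiny items with $\Delta_i\le\theta$ in the order of $w_i/p_i$. Every prefix $P$ satisfies

$$p(T\cap P)\le p(S^*\cap P)+\eta.\tag{7}$$

Indeed, either $P=Q(q)$ for some $q\le\bar q_\ell$, or $p(S^*\cap P)\ge3$. We use (7) to construct a packing in $S^*$ that is almost as profitable as $T$.

*Large items.* Let $T_0$ be the large part of $T$. Since $\eta<\varepsilon$, Inequality (7) gives $|T\cap P|\le|S^*\cap P|$ in every large class. We can thus replace $T_0$ by a set of large items of $S^*$ with the same profit and no larger weight $w^\theta$. This set lies in $\mathcal A_j$ for $j=\lfloor p(T_0)/\varepsilon\rfloor$. Choose $A\in\mathcal A_j$ with the least $w^\theta(A)$. Then

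$$p(A)\ge p(T_0)-\varepsilon,\qquad R:=C-\Gamma\theta-w^\theta(A)\ge w^\theta(T\setminus T_0)\ge0.$$

In particular, $\theta\le\vartheta_j$.

*Small and tiny items.* Apply Lemma 5 to each of the orders in (7), with $\hat w=w^\theta$ and $\sigma=\eta$. This replaces the small and tiny items of $T$ by a fractional selection from $S^*$. The weight does not increase, and the total loss of profit is at most $\kappa\eta=\varepsilon$.

*Medium items.* Suppose that $M\ne\emptyset$. Then $\Gamma>6/\varepsilon^2$. A set $A'\in\mathcal A_j$ that attains $\vartheta_j$ has $|A'|<3/\varepsilon\le\Gamma/2$. Hence

$$C\ge\Gamma\vartheta_j+w^{\vartheta_j}(A')\ge\Gamma\theta+w^\theta(A')+\tfrac\Gamma2(\vartheta_j-\theta)\ge C-R+\tfrac\Gamma2(\vartheta_j-\theta),$$

and so

$$0\le\vartheta_j-\theta\le2R/\Gamma.\tag{8}$$

Let $P$ be a prefix of $M$ in the order of $w_i^{\vartheta_j}/p_i$. If $p(S^*\cap P)<3$, then $P\subseteq P_{j,r}$ for $r=\lfloor p(S^*\cap P)/\varepsilon\rfloor+1$. The set $P_{j,r}$ is a union of at most $\kappa$ classes with window $(n,n)$. By (6),

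$$p(T\cap P)\le p(S^*\cap P_{j,r})+\kappa\eta\le p(S^*\cap P)+3\varepsilon.$$

The resulting bound on $p(T\cap P)$ is trivial if $p(S^*\cap P)\ge3$. So Lemma 5 applies with $\hat w=w^{\vartheta_j}$ and $\sigma=3\varepsilon$, and it gives a vector $z\in[0,1]^{S^*\cap M}$. Since $p^\top z\le3$ and all medium profits exceed $6/(\varepsilon\Gamma)$, we have $\sum_iz_i\le\varepsilon\Gamma/2$. With (8), we obtain

$$(w^\theta)^\top z\le(w^{\vartheta_j})^\top z+(\vartheta_j-\theta)\sum_iz_i\le w^\theta(T\cap M)+\varepsilon R.$$

*Rounding.* Altogether, we have a fractional selection of non-large items of $S^*$ whose weight is at most $(1+\varepsilon)R$ and whose profit lies between $p(T\setminus T_0)-4\varepsilon$ and $3$. Dividing it by $1+\varepsilon$ reduces the weight to at most $R$ and loses at most $3\varepsilon$.

The continuous knapsack problem has an optimal solution with at most one fractional item. Dropping that item loses at most $\varepsilon$. Thus, there is a set $T'$ of non-large items of $S^*$ with $w^\theta(T')\le R$ and $p(T')\ge p(T\setminus T_0)-8\varepsilon$.

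By (2), the set $A\cup T'\subseteq S^*$ is a packing. Its profit is at least $p(T)-9\varepsilon>1$, a contradiction. $\square$

*Proof of Theorem 2.* Try $V=1,\,1+\varepsilon,\,(1+\varepsilon)^2,\dots$ in this order, skipping values for which the items with $d_i>V$ are not affordable. For each candidate partition of $M$, run the algorithm of Theorem 1 with $\tau=1+9\varepsilon$. Return the first solution found, together with the items with $d_i>V$. By Proposition 1, we stop at some $V\le(1+\varepsilon)\mathrm{OPT}$.

Let $T$ be a packing that avoids the returned set, and disregard its items with $p_i=0$. Choose $\theta_\ell$ for which (2) is tight as described there. At most $\Gamma$ items of $T$ have $\Delta_i>\theta_\ell$. The tiny ones among them have total profit at most $\varepsilon$, and without them $T$ fits $\ell$. Hence $p(T)\le1+10\varepsilon$. By (5),

$$d(T)\le(1+\varepsilon)^2(1+11\varepsilon)\,\mathrm{OPT}.$$

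Rescaling $\varepsilon$ completes the proof. $\square$

Example 1 now gives a result on resource allocation over time. It does not follow from the PTAS for unsplittable flow on a path (Grandoni, Mömke, and Wiese 2022), which respects the capacity but loses value.

**Corollary 1.** *Consider tasks with time intervals, positive integer demands, and non-negative integer values, and a uniform capacity $K$. For fixed $\varepsilon>0$, one can select in polynomial time a set of tasks whose load never exceeds $(1+\varepsilon)K$ and whose value is at least the optimal value for capacity $K$.*

*Proof.* Use Example 1 with the demands as profits and the values as interdiction costs. Let $B^*$ be the value rejected by an optimal selection. For every budget $B\ge B^*$, the PTAS achieves a load of at most $(1+\varepsilon)K$. Bisection finds a budget $B$ for which it achieves this load such that either $B=0$ or it does not achieve this load for $B-1$. In both cases, $B\le B^*$. $\square$

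## 4. PROBLEMS WITH SEVERAL INTERDICTION BUDGETS

The dependence on $B_2,\dots,B_m$ in Theorem 2 cannot be removed. Here the robust problem differs from the nominal one.

**Theorem 3.** *For every $m\ge2$, it is NP-hard to approximate Problem (1) within any ratio below $2$, even if $\Gamma=1$ and all profits equal $1$.*

*Proof.* Take an instance of Partition with positive integers $z_1,\dots,z_s$ of sum $2Z$. For each $t\in[s]$, create two items $(t,1)$ and $(t,2)$ with weight $t$ and deviation $2(s-t)$, and let $C=2s$. Item $(t,k)$ costs $z_t$ in budget $k$ and nothing in the other budgets. Let $B_1=B_2=Z$.

A non-empty set is a packing if and only if its nominal weight is at most twice its least index $t$. Thus, the packings are exactly the subsets of the $s$ pairs. The leader cannot interdict all items. The leader can interdict an item of every pair if and only if the Partition instance is solvable. Hence $\mathrm{OPT}=1$ in this case and $\mathrm{OPT}=2$ otherwise. $\square$

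The threshold does not grow with $m$.

**Theorem 4.** *For fixed $m$ and $\varepsilon>0$, Problem (1) has a polynomial-time $(2+\varepsilon)$-approximation.*

To round the costs, we give up one expensive interdiction per budget. Choosing these items arbitrarily could lose a factor that grows with $m$. We choose them so that no follower can exploit more than one of the valuable ones.

*Proof.* Round all profits down to powers of $1+\varepsilon$, which loses a factor of $1+\varepsilon$. Let $X^*$ be optimal for the rounded instance, with complement $S^*$ and value $V$. Call an item *huge* if $d_i>V$, *minor* if $d_i\le\varepsilon V/m$, and *major* otherwise. There are $O(n^2)$ possibilities for this partition, and we try them all. All huge items lie in $X^*$.

The major items form a constant number of classes of equal profit. In each class, let $W_\ell$ be the windows of Lemma 4 for $S^*$ and $k_0=\lceil m/\varepsilon\rceil$. By monotonicity of the corners, $I_i=\{\ell:i\in W_\ell\}$ is a possibly empty interval for every major item $i$.

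*Step 1: Releasing items.* We claim that

$$\Phi(S^*\cup H)\le2V\tag{9}$$

for every set $H\subseteq X^*$ of major items with pairwise disjoint intervals.

Let $T\subseteq S^*\cup H$ be a packing, and choose $\ell$ with $\Gamma\theta_\ell+w^{\theta_\ell}(T)\le C$. At most one item $i\in T\cap H$ has $\ell\in I_i$. We delete it and lose at most $V$.

Any other item $i\in T\cap H$ lies outside the window $W_\ell$ of its class. This window therefore contains $k_0$ items of $S^*$ that have the same profit as $i$ and no larger weight $w^{\theta_\ell}$. They cannot all lie in $T$, since they would form a packing in $S^*$ of profit above $V$. We exchange $i$ for one that is missing. Repeating this yields a packing in $S^*$, which proves (9).

*Step 2: Guessing the expensive items.* Let $H_0$ consist of the major items of $X^*$ with empty intervals. Let $X'$ be $X^*\setminus H_0$ without the huge items. For $k\in[m]$, sort $X'$ by non-increasing $v_i^k$. Let $P_k$ be the shortest prefix that contains either a minor item or $m$ major items with pairwise disjoint intervals. If no such prefix exists, let $P_k=X'$.

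In either case, $P_k$ contains at most one minor item and no $m+1$ major items with pairwise disjoint intervals. Hence at most $m$ indices $\ell$ suffice to meet the intervals of all its major items. Let $F$ consist of

- the huge items,
- the minor items of $P_1,\dots,P_m$, and
- the sets $X^*\cap W_\ell$ for all major classes and all these at most $m^2$ indices.

Then $P_k\subseteq F\subseteq X^*\setminus H_0$ for all $k$. Each set $X^*\cap W_\ell$ is a prefix of a known order with at most $k_0$ items removed. So there are polynomially many candidates for $F$.

If the required prefix does not exist for some $k$, then $F=X^*\setminus H_0$. This set is affordable and has value at most $2V$ by (9). We assume from now on that all $m$ prefixes exist.

*Step 3: Creating slack.* We choose $i_k\in P_k$ for every $k$. If $P_k$ contains a minor item, we take that item. Each other $P_k$ supplies a family of $m$ disjoint intervals. Among all these families, pick an interval with the leftmost right end. Discard its family, delete the leftmost interval of every other family, and repeat. The major items picked in this way have pairwise disjoint intervals.

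Let $F'=F\setminus\{i_1,\dots,i_m\}$ and $Y=X^*\setminus(F\cup H_0)$. Adding a minor item raises $\Phi$ by at most $\varepsilon V/m$. By (9), interdicting $F'\cup Y$ therefore has value at most $(2+\varepsilon)V$. With $\lambda_k=v^k_{i_k}$ and $B'_k=B_k-v^k(F')$, we have

$$v_i^k\le\lambda_k\ \text{ for all }i\in Y,\qquad v^k(Y)\le B'_k-\lambda_k.\tag{10}$$

*Step 4: Rounding the costs.* Guess $F$ and $i_1,\dots,i_m$, and interdict $F'$. If $\lambda_k=0$, keep the costs $v^k$ and set the $k$th budget to $0$. Otherwise, use the costs $\lceil nv_i^k/\lambda_k\rceil$ and the budget $\min\{n^2,\lfloor nB'_k/\lambda_k\rfloor\}$.

By (10), the set $Y$ is affordable in the new instance. Conversely, every set that is affordable there satisfies the budgets $B'_k$. All new budgets are at most $n^2$. So Theorem 2 returns, in polynomial time, a set $Y'$ such that $F'\cup Y'$ is affordable and has value at most $(1+\varepsilon)(2+\varepsilon)V$.

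Finally, collect the affordable sets among all candidates $F$ and $F'\cup Y'$. Estimate their values within a factor of $1+\varepsilon$ by applying a knapsack FPTAS to each of the $L$ followers, and return the best one. The overall ratio is at most $(1+\varepsilon)^3(2+\varepsilon)$. Rescaling $\varepsilon$ completes the proof. $\square$

## 5. CONCLUSION

For a binary follower with certain profits and one Γ-robust knapsack constraint, the approximation threshold of interdiction is $1$ under one budget and, unless P = NP, exactly $2$ under any fixed larger number of budgets. The followers of the Bertsimas–Sim formulation can be handled together because the items that matter to them move monotonically with $\theta$. Three questions remain open.

1. Our schemes are far too slow for practice. Is there a fast constant-factor algorithm, comparable to that of Weninger (2026) for the nominal problem?
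2. With a fixed number $s$ of certain follower constraints, Chen, Wu, and Zhang (2022) obtain the ratio $s+\varepsilon$. Is any constant ratio possible with two Γ-robust constraints? The followers then no longer lie on a line.
3. Formulation (2) relies on binary follower variables. Does Theorem 2 extend to bounded integer variables?

## APPENDIX A. OMITTED PROOFS

*Proof of Lemma 1.* For each level $j\in\{0,\dots,4/\delta\}$, we build a staircase. Start with $\alpha_0=-1$. For $k=1,2,\dots$, put

$$\beta_k=\max\{b\le n:\mu(\alpha_{k-1}+1,b)\le j\delta\},\qquad\alpha_k=\max\{a\le n:\mu(a,\beta_k)\le(j+1)\delta\},$$

and stop when $\alpha_k=n$. The $\alpha_k$ are strictly increasing and the $\beta_k$ are non-increasing. Let $e_k=(\alpha_k,\beta_k)$. If $\mu(a,b)\le j\delta$ and $\alpha_{k-1}<a\le\alpha_k$, then $b\le\beta_k$. So every corner $q$ with $\mu(q)\le j\delta$ lies below some $e_k$.

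Let $c^*(q)$ be the least value $(j+1)\delta$ such that $q$ lies below a corner of level $j$. Then $c^*\ge\mu$. Taking $j=\lceil\mu(q)/\delta\rceil$ shows that $c^*\le\mu+2\delta$ and that $c^*(q)=\delta$ if $\mu(q)=0$.

Now let $\bar q=(\bar a,\bar b)$ with $\mu(\bar q)\le4$, and fix a level. If $e_k$ is not the last corner, then the items of $S$ in the class with $\alpha_{k-1}+1<a_i\le\alpha_k+1$ and $b_i\le\beta_k$ have profit

$$\mu(\alpha_k+1,\beta_k)-\mu(\alpha_{k-1}+1,\beta_k)>\delta.$$

These strips are disjoint, and the $k$th strip lies in $Q(\bar q)$ if $e_k,e_{k+1}\le\bar q$. The corners below $\bar q$ have consecutive indices, so there are at most $4/\delta+1$ of them.

Replace each $e_k$ by its componentwise minimum with $\bar q$. Among the corners with $\beta_k>\bar b$, the last one then dominates the others. Among those with $\alpha_k>\bar a$, the first one does. Hence $4/\delta+3$ generators per level suffice, and at most $\nu$ in total. One of them is $\bar q$, because $\bar q$ lies below a corner of some level. $\square$

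*Proof of Lemma 2.* A binary tree has at most $4^k$ subtrees with $k$ nodes that contain the root. Since $5/u=5h/\delta$, this gives (1). Statement (2) holds because $\min I$ does not decrease from a node to its children.

For (3), choose a multiset of *tokens* in $[n]$ such that exactly $\lceil\varphi_Z(a)/u\rceil$ tokens are at most $a$, for every $a$. Insert the tokens one at a time. For each token, add to the digest the highest unused node that contains it. The infinite paths ensure that such a node exists, and the digest stays closed under taking parents. A token that is at most $a$ receives a node with $\min I\le a$. This proves the lower bound.

A token larger than $a$ contributes to $f_D(a)$ only if its node contains both $a$ and $a+1$. There are at most $h$ such nodes. Rounding up contributes at most $u$ for each of the $k\le h$ sets. The total excess is at most $2hu=2\delta$. $\square$

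*Proof of Lemma 3.* Round each $z_A$ up to the next number $z'_A$ of the form $u(1+\delta)^j$ with integer $j\ge0$. Then $z'_A\le(1+\delta)z_A+u$, and only $J=O(\log h)$ rounded values occur. In each chain, keep only the largest set for each rounded value. Keep all of the further subsets. The kept sets cut $G$ into at most $k=2^\nu(J+1)^2$ atoms.

Enumerate all assignments of a quota in $[0,7]$ to each atom, where quotas are multiples of $u/k$. Their number is at most

$$(7k/u+1)^k=2^{O((\log h)^3)}=O(n).$$

Retain an assignment if, for every kept set $A$, the quotas of the atoms in $A$ sum to at most $z'_A+u$.

For each atom, compute a family of interdiction sets that leave profit at most the quota and that represents all such sets. This is the knapsack recursion over the surviving profit, which is a multiple of $1/N$, with thinning after each item. Combine the atoms one at a time, thinning after each step. Output the union of the resulting families over all retained assignments.

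Every discarded set lies in a kept set with the same rounded capacity, so (1) holds. Conversely, let $X$ satisfy the original capacities. Round its surviving profit in each atom up to a multiple of $u/k$. This gives a retained assignment whose quotas $X$ respects, which proves (2). $\square$

*Proof of Lemma 4.* Since the data are integers, the $\ell$-order sorts $E$ by the distinct keys $w_i^{\theta_\ell}+i/(n+1)$. The key of $i$ is at most $\lambda$ if and only if

$$w_i+\Delta_i+\tfrac{i}{n+1}\le\lambda+\theta_\ell\quad\text{and}\quad w_i+\tfrac i{n+1}\le\lambda.$$

This prefix is therefore the quadrant $Q(a,b)$, where $a$ and $b$ count the items of $E$ that satisfy the first and the second inequality, respectively. Both counts are non-decreasing in $\lambda$.

If $|S\cap E|<k$, use the corner $(n,n)$ for all $\ell$. Otherwise, $W_\ell$ belongs to the $k$th smallest key $\lambda_\ell$ in $S\cap E$. For every item, $w_i^\theta$ is non-increasing in $\theta$ and $w_i^\theta+\theta$ is non-decreasing in $\theta$. Thus $\lambda_\ell$ is non-increasing and $\lambda_\ell+\theta_\ell$ is non-decreasing in $\ell$. This gives the monotonicity of $\bar b_\ell$ and $\bar a_\ell$. $\square$

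*Proof of Lemma 5.* Obtain a fractional vector $y$ from $T\cap E$ by removing the first $\min\{\sigma,p(T\cap E)\}$ units of profit in the given order. Obtain $z$ by filling $S\cap E$ in this order until $p^\top z=p^\top y$. This is possible by the hypothesis for $P=E$.

On a prefix $P$, the vector $y$ has profit $\max\{p(T\cap P)-\sigma,0\}$. This is at most $\min\{p(S\cap P),p^\top y\}$, which is the profit of $z$ on $P$. The totals agree and the ratios $\hat w_i/p_i$ are non-decreasing. Summation by parts therefore gives $\hat w^\top z\le\hat w^\top y\le\hat w(T\cap E)$. $\square$
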